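# THE NUMBER OF MODES OF THE QUEUE SIZE IN M|G|∞ MODELS WITH CATASTROPHES

Claude

*Autonomous unpublished manuscript*

The shape of the distribution of the number of busy servers is studied for the initially empty M|G|∞ model with single arrivals at constant rate $\lambda$ and catastrophes at constant rate $\nu$. As $A=\lambda/\nu\to\infty$, the largest number of modes, over all service time distributions and all times, is shown to be $A/4+O(\sqrt A\log^3A)$. Nearly exponential service times are constructed which put the first $A/2-O(\sqrt A)$ stationary probabilities in any prescribed order, and the constant $1/2$ is best possible. The largest number of modes of fixed relative depth $\varepsilon>0$ is asymptotic to $\log A/(2\log(1+\varepsilon))$. For depth $e^{-D}$ with $\log^6A\le D\le A$, it has order $\sqrt{AD}$.

**Introduction.** In the initially empty M|G|∞ model the queue size has a Poisson distribution at every moment, see Takács [1]. Its limit depends on the service time only through the mean, as in the insensitivity theorem of Sevastyanov [2]. In particular, the distribution always has one mode. Markov models with catastrophes were studied by Economou and Fakinos [3], among others. In [4], Kerobyan allowed a general service time and expressed the state probabilities as mixtures of Poisson probabilities. This raises the question of how much of the Poisson shape survives when nothing is assumed about the service time.

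By a theorem of Holgate [5], a Poisson mixture with a unimodal mixing density is unimodal. This covers the stationary M|M|∞ model with catastrophes, but not general service. Poisson mixing also preserves an increasing failure rate, see Block and Savits [6]. Kemperman [7] gave conditions for all mixtures from a family to have a limited number of modes. Poisson mixtures are surveyed by Karlis and Xekalaki [8].

The closest quantitative results known to us concern Gaussian mixtures with unit variance and means in $[-a,a]$. In [9], Dytso, Yagli, Poor and Shamai bounded the number of modes by $O(a^2)$, using a variant of Jensen's formula. Kashyap and Krishnapur [10], and Polyanskiy and Wu [11], showed that this order is attained. These results need a bounded mixing variable, whereas in the queueing model it may be unbounded. We know of no earlier bound on the number of modes for this model with general service.

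Here we find the largest number of modes with its exact leading constant, and we show how it falls when only modes of a given depth are counted. The upper bounds involve neither the time nor any moment of the service time. Their source is that the reciprocal failure rate of the queue size decreases, and can lose at most $A$ in total. We prove that, apart from a lower order number of exceptions, modes use up asymptotically at least four units each.

Several tools are borrowed. Counting modes by complex zeros follows [9], and a sinusoidal mixing density appears in [11]. Matching moments by orthogonal polynomials is a standard device. The localization of Laguerre functions used below is a case of the theory of Mhaskar and Saff [12]. The question whether a sequence can be put in every order was asked for graphs by Alavi, Malde, Schwenk and Erdős [13].

**2º. Model description.** Customers and catastrophes form independent Poisson processes with rates $\lambda>0$ and $\nu>0$. Each customer takes a server at once, and each catastrophe removes everyone present. Service times are independent of each other and of both processes. They have a distribution function (DF) $B$ with $B(0)<1$, and their mean may be infinite. Put

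$$A=\lambda/\nu,\qquad \bar B=1-B,\qquad H(t)=\int_0^t\bar B(x)\,dx,\qquad \pi_n(x)=e^{-x}x^n/n!.$$

The model is empty at time $0$. Fix $t\in(0,\infty]$ and let $P_n$ be the probability of $n$ busy servers at time $t$, where $t=\infty$ means the stationary distribution.

For $\varepsilon\ge0$, let $m_\varepsilon$ be the largest $m$ for which there are nonnegative integers with

$$u_1<v_1<u_2<\dots<v_{m-1}<u_m,\qquad \min(P_{u_i},P_{u_{i+1}})>(1+\varepsilon)P_{v_i}\quad(1\le i<m).\tag{1}$$

Thus $m_0$ is the number of modes, and $m_\varepsilon$ counts the modes of relative depth $\varepsilon$. Let $M_\varepsilon(A)$ be the supremum of $m_\varepsilon$ over all $B$ and $t$. By a change of time scale, it depends on the rates only through $A$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line. We also write

$$T_n=\sum_{j\ge n}P_j,\qquad R_n=\frac{T_n}{P_n},\qquad q_n=\frac{P_n}{P_{n-1}},\qquad d_n=P_{n+1}-P_n .$$

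***Theorem 1.*** Let $\tau$ be exponential with rate $\nu$, and let $\Lambda=\lambda H(\min(\tau,t))$. Then $P_n=E\pi_n(\Lambda)$, and

$$A+1\ge R_0\ge R_1\ge\dots\ge1.\tag{2}$$

If $A\ge20$ and $q_n\ge1-A^{-2}$, then

$$R_n\ge\sqrt n/4.\tag{3}$$

The mixture representation is formula (27) of [4]. (Formulas (6) and (11) there integrate $\bar B$ over $[u,t]$ after a catastrophe at $u$; the range should be $[0,t-u]$.) The monotonicity in (2) is the preservation property in [6]. We include the short proofs.

***Proof.*** The time since the last catastrophe, or since the start if there was none, is distributed as $\min(\tau,t)$. Given that it equals $u$, the queue size is Poisson with mean $\lambda H(u)$. This gives the representation.

The function $S(x)=P(\Lambda>x)$ equals $\exp(-\nu H^{-1}(x/\lambda))$ for $0\le x<\lambda H(t)$ and vanishes afterwards. It is log-concave because $H$ is concave. Let $\xi_0=0$, and let $\xi_1<\xi_2<\dots$ be the points of an independent unit Poisson process. Then $T_n=P(\xi_n<\Lambda)$, and

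$$1-\frac1{R_n}=\frac{T_{n+1}}{T_n}=E\left[\int_0^\infty e^{-y}\,\frac{S(\xi_n+y)}{S(\xi_n)}\,dy\;\Big|\;\xi_n<\Lambda\right].$$

The inner integral is nonincreasing in $\xi_n$. For $n\ge1$ the conditional density of $\xi_n$ is proportional to $x^{n-1}e^{-x}S(x)$, so the conditional laws increase stochastically with $n$. Hence $R_n$ is nonincreasing. Also $P_0\ge Ee^{-\lambda\tau}=1/(A+1)$, which proves (2).

By the Cauchy–Schwarz inequality, $nq_n=E(\Lambda^ne^{-\Lambda})/E(\Lambda^{n-1}e^{-\Lambda})$ is nondecreasing. So $q_{n+i}\ge q_ne^{-i/n}$. Under the assumptions of (3), for $0\le j\le\min(\sqrt n,5A)$ we get

$$P_{n+j}/P_n\ge(1-A^{-2})^je^{-j(j+1)/(2n)}\ge(1-5/A)e^{-1}\ge1/4 .$$

Therefore $R_n\ge\min(\sqrt n,5A)/4$. By (2), the minimum must be $\sqrt n$. ∎

From $T_n=P_n+T_{n+1}$ we obtain the basic identity

$$R_n-R_{n+1}=1+R_{n+1}\,d_n/P_n.\tag{4}$$

Call $n$ a *rise* if $d_n>0$. By (2) and (4) there are at most $A$ rises. In particular, $M_0(A)\le A+1$ for every $A>0$.

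**3º. Model Analysis: Service Times with Many Modes.** In this section $t=\infty$. For exponential service with rate $\nu$, the variable $\Lambda$ is uniform on $[0,A]$, and $P_n=A^{-1}P(\xi_{n+1}\le A)$ is strictly decreasing. We perturb this model.

***Lemma 1.*** Let $\varphi$ be a Lipschitz function on $[0,A]$ with

$$\varphi(0)=0,\qquad\int_0^A\varphi=0,\qquad|\varphi|\le\tfrac12,\qquad|\varphi'|\le\tfrac1{8A}\ \text{ a.e.}$$

There is a continuous service DF with mean $1/\nu$ for which $\Lambda$ has density $(1+\varphi)/A$ on $[0,A]$. It satisfies $|e^{\nu u}\bar B(u)-1|\le2\max|\varphi|$ for all $u\ge0$.

***Proof.*** Put $S(x)=A^{-1}\int_x^A(1+\varphi)$. The function $u(x)=-\nu^{-1}\log S(x)$ maps $[0,A)$ increasingly onto $[0,\infty)$. Define

$$\bar B(u(x))=\frac{S(x)}{1+\varphi(x)}.$$

The derivative of the right side is $-1/A-S\varphi'/(1+\varphi)^2\le-1/(2A)$. So $\bar B$ decreases continuously from $1$ to $0$.

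Moreover $\lambda\bar B(u(x))u'(x)=1$, whence $\lambda H(u(x))=x$. Thus $P(\Lambda>x)=e^{-\nu u(x)}=S(x)$, and the mean service time is $A/\lambda$. Finally, $e^{\nu u(x)}\bar B(u(x))=1/(1+\varphi(x))$. ∎

***Theorem 2.*** Let $A$ be sufficiently large and $K=\lfloor A/2-\sqrt A\rfloor$. Let $B$ range over the continuous DFs with mean $1/\nu$ such that

$$\sup_{u\ge0}|e^{\nu u}\bar B(u)-1|\le\exp(-A^{1/6}).$$

Then the stationary vectors $(P_0,\dots,P_K)$ cover a neighborhood of $(1/A,\dots,1/A)$ in $\mathbb R^{K+1}$. In particular, every strict ordering of $P_0,\dots,P_K$ occurs, and $M_0(A)\ge A/4-\sqrt A/2$.

***Proof.*** Let $L_j$ be the Laguerre polynomials and $e_j(x)=\sqrt2L_j(2x)e^{-x}$. We use the following classical facts [14]. The $e_j$ are orthonormal on $(0,\infty)$, they satisfy $|e_j|\le\sqrt2$ there, and

$$\sum_{j\ge0}e_j(x)z^j=\frac{\sqrt2}{1-z}\exp\Big(-x\,\frac{1+z}{1-z}\Big),\qquad|z|<1 .$$

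Also $L_j'=-\sum_{i<j}L_i$, so $|e_j'|\le\sqrt2(2j+1)$.

Apply Cauchy's estimate on $|z|=e^{-2\eta}$ with $\eta=A^{-1/3}$. For $j\le K$ it gives $|e_j(x)|\le C\eta^{-1}\exp(2\eta K-x\tanh\eta)$. Since $\tanh\eta\ge\eta-\eta^3/3$,

$$\int_{A-1}^\infty|e_j|\le\zeta:=CA\exp(-2A^{1/6}),\qquad j\le K.\tag{5}$$

Let $\chi(x)=\min(1,A^2x)$, and let $\sigma$ be the symmetric tent function on $[A-1,A]$ with integral $1$. On $[0,A]$ put

$$\psi_j=\chi e_j-\sigma\int_0^A\chi e_j,\qquad0\le j\le K.$$

These functions vanish at $0$, have integral $0$, and satisfy $|\psi_j|+|\psi_j'|\le CA^2$. By orthonormality and (5),

$$W_{ij}:=\int_0^Ae_i\psi_j=\delta_{ij}+O(A^{-2}).$$

Hence $W$ is invertible, and $W^{-1}$ has maximum row sum norm at most $2$.

Given numbers $y_0,\dots,y_K$ with $|y_i|\le\zeta$, we can therefore choose $\varphi=\sum_j b_j\psi_j$ with $|b_j|\le4\zeta$ such that

$$\int_0^A\varphi e_i=\int_A^\infty e_i+y_i,\qquad0\le i\le K.$$

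Then $|\varphi|+|\varphi'|\le CA^3\zeta\le\frac12\exp(-A^{1/6})$. Lemma 1 supplies a DF in the required class, and

$$\int_0^A(1+\varphi)e_i-\int_0^\infty e_i=y_i .$$

The families $(e_i)_{i\le K}$ and $(\pi_n)_{n\le K}$ are bases of the same space, and $\int_0^\infty\pi_n=1$. So $(AP_n-1)_{n\le K}$ is an invertible linear image of $(y_i)$. This proves the first assertion. An ordering with $P_0>P_1<P_2>\cdots$ has at least $\lfloor K/2\rfloor+1$ modes. ∎

**4º. Model Analysis: The Largest Number of Modes.** From now on $B$ and $t$ are arbitrary, and $A$ exceeds a sufficiently large absolute constant. We may assume that there is a rise.

Call an index $n$ *flat* if $|d_n|\le A^{-2}P_n$, and *steep* otherwise. By (4), each flat index lowers $R$ by at least $1-(A+1)/A^2$. Therefore

$$\text{there are at most }A+2\text{ flat indices.}\tag{6}$$

Let $n^*$ be the largest $n$ with $q_n\ge1-A^{-2}$. By (2) and (3),

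$$n^*\le16(A+1)^2,\qquad R_n\ge\sqrt{n^*}/4\quad\text{for }n\le n^*.\tag{7}$$

The index $n^*$ is steep. All rises and all flat indices are smaller than $n^*$.

We interpolate the probabilities by

$$p(s)=\frac{E(\Lambda^se^{-\Lambda})}{\Gamma(s+1)},\qquad F(s)=p(s+1)-p(s),$$

so that $F(n)=d_n$. By concavity, $\Lambda$ is at least a positive multiple of $\min(\tau,1)$. Hence both functions are holomorphic for $\operatorname{Re}s>-1$.

Let $x=n+\theta$ with $0\le\theta<1$. Hölder's inequality gives $E(\Lambda^xe^{-\Lambda})\le n!\,(n+1)^\theta T_n$. Log-convexity of $\Gamma$ gives $\Gamma(x+1)\ge(n+1)!\,(x+1)^{\theta-1}$. Thus $p(x)\le2T_n$.

For $x\ge0$, the product formula for $\Gamma$ gives

$$\log\frac{\Gamma(x+1)}{|\Gamma(x+1+iy)|}=\frac12\sum_{k\ge1}\log\Big(1+\frac{y^2}{(x+k)^2}\Big)\le U(x,y),$$

where

$$U(x,y)=\frac12\int_x^\infty\log\Big(1+\frac{y^2}{u^2}\Big)du=y\arctan\frac yx-\frac x2\log\Big(1+\frac{y^2}{x^2}\Big).$$

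The function $U$ is nonincreasing in $x$, homogeneous of degree one, and at most $y^2/(2x)$. Consequently

$$|p(s)|+|p(s+1)|\le4T_{\lfloor x\rfloor}e^{U(x,y)},\qquad s=x+iy,\ x\ge0.\tag{8}$$

***Lemma 2.*** Let $n\le n^*$ be an integer and $16\le r\le n/4$. Then

$$|p(s)|+|p(s+1)|\le CAP_n\,e^{16r^2/n}\qquad\text{for }|s-n|\le2r.\tag{9}$$

If also $|d_n|\ge e^{-Y}P_n$ with $Y\ge\log A$, then $F$ has at most $C(Y+r^2/n)$ zeros in $[n-r,n+r]$.

***Proof.*** For $j\le n$, (7) gives $R_j\ge\sqrt n/4\ge2$. So $T_j/T_{j+1}=(1-1/R_j)^{-1}\le e^{8/\sqrt n}$. In the disc we therefore have

$$T_{\lfloor x\rfloor}\le e^{24r/\sqrt n}T_n\le e^{12+12r^2/n}(A+1)P_n,\qquad U(x,y)\le4r^2/n .$$

Now (9) follows from (8). By Jensen's formula, the number of zeros in $|s-n|\le r$ is at most $\log_2\big(\max_{|s-n|=2r}|F(s)|/|F(n)|\big)$. ∎

The next estimate is the source of the exact constant.

***Lemma 3.*** Let $a\ge0$ and $\beta\ge1$ be integers with $d_{a+\beta}\ne0$. Suppose that $F$ has zeros $t_1<\dots<t_L$ in $(a,a+\beta)$ with $t_j\ge a+j-1$. Then for $0<\delta\le1/4$,

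$$L\le\frac\beta2+2\delta\beta+1+\frac1{2\delta}\log\frac{4T_a}{|d_{a+\beta}|}.\tag{10}$$

***Proof.*** Put $h=\beta/(1-\delta)$ and $w=1-2\delta$. The logarithm in (10) is positive, so we may assume $L-1\ge h/2$.

The map $s=a+h(1+z)/2$ takes the unit disc to the disc with diameter $[a,a+h]$, and takes $w$ to $a+\beta$. The zero $t_j$ corresponds to $z_j=2x_j-1\in(-1,w)$, where $x_j\ge(j-1)/h$.

At $z=e^{2i\alpha}$, $|\alpha|\le\pi/2$, we have $s=a+he^{i\alpha}\cos\alpha$. By (8) and the properties of $U$,

$$\log|F(s)|\le\log(4T_a)+hV(\alpha),\qquad V(\alpha)=\alpha\sin\alpha\cos\alpha+\cos^2\alpha\,\log\cos\alpha\ge0 .$$

Put $\kappa=\log2-\frac12$. The integrals of $\alpha\cot\alpha$, $\log\cos\alpha$ and $(\log\cos\alpha)/\sin^2\alpha$ over $(0,\pi/2)$ equal $\frac\pi2\log2$, $-\frac\pi2\log2$ and $-\frac\pi2$, respectively. Hence

$$\int_0^{\pi/2}\frac{V(\alpha)}{\sin^2\alpha}\,d\alpha=\pi\kappa .$$

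The Poisson kernel satisfies $(1-w^2)/|e^{2i\alpha}-w|^2\le(1-w^2)/(4w\sin^2\alpha)$. The Poisson–Jensen formula at $w$ now gives

$$\sum_{j=1}^L\log\frac{1-wz_j}{w-z_j}\le\log\frac{4T_a}{|d_{a+\beta}|}+\frac{1-w^2}{2w}\,\kappa h.\tag{11}$$

By $\log y\ge1-1/y$, the $j$-th term on the left is at least $(1-w)k(x_j)$, where

$$k(x)=\frac{x}{1-x-\delta(1-2x)} .$$

This function is increasing. It is at least $x/(1-x)$ on $[0,\frac12]$ and at least $1$ on $[\frac12,1]$. Since $\int_0^{1/2}x/(1-x)\,dx$ also equals $\kappa$, we get

$$\sum_{j=1}^Lk(x_j)\ge h\int_0^{(L-1)/h}k(x)\,dx\ge\kappa h+L-1-\frac h2 .$$

Substitute this into (11) and divide by $1-w=2\delta$. The result is

$$L-1-\frac h2\le\frac{\delta}{1-2\delta}\,\kappa h+\frac1{2\delta}\log\frac{4T_a}{|d_{a+\beta}|},$$

which implies (10). ∎

By (7), rises could still be scattered over a range of length about $A^2$. The next lemma limits this scattering. Put $\ell=\lceil\sqrt A\rceil$.

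***Lemma 4.*** If $n\ge A$ is a rise, then $R_n-R_{n+\ell+1}\ge c\sqrt A/\log^2A$.

***Proof.*** Write $R'=R_{n+\ell+1}$ and $\Delta=R_n-R'$. By (7), $R_n\ge\sqrt A/4$. So we may assume $R'\ge R_n/2\ge\sqrt A/8$.

Let $g(s)=p(s+1)-(1-1/R')p(s)$. For integers $j\in[n,n+\ell]$, identity (4) gives

$$\frac{g(j)}{P_j}=\frac{R_j-R_{j+1}}{R_{j+1}}+\Big(\frac1{R'}-\frac1{R_{j+1}}\Big).$$

Both terms are nonnegative, and the second is at most $\Delta/R'^2$. Also $P_j=T_j/R_j\le T_n/R'\le2P_n$. Hence

$$\sum_{j=n}^{n+\ell}|g(j)|\le\frac{2P_n\Delta}{R'}\Big(1+\frac{\ell+1}{R'}\Big)\le\frac{CP_n\Delta}{R'}.\tag{12}$$

By (9), $|g|\le CAP_n$ on $|s-n|\le2\ell$. So the Taylor polynomial $Q$ of $g$ at $n$, of a suitable degree $k=O(\log A)$, satisfies

$$|g-Q|\le A^{-2}P_n\le P_n/(6R')\qquad\text{on }[n,n+\ell].$$

Since $n$ is a rise, $Q(n)=g(n)\ge P_n/R'$. Markov's inequality for polynomials on this interval states that $\max|Q'|\le(2k^2/\ell)\max|Q|$. Thus $|Q|\ge P_n/(2R')$ on a subinterval of length $\ell/(4k^2)$. The sum in (12) is therefore at least $c\ell P_n/(k^2R')$, and $\Delta\ge c\ell/k^2$. ∎

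Fix a family of indices as in (1). In each interval $[v_i,u_{i+1})$, *mark* one index at which $d_n/P_n$ is largest. The $m-1$ marked indices are rises, and between two successive ones lies an index with $d_n<0$.

Hence, in an interval that starts at the integer $a$ and contains $k\ge1$ marked indices, $F$ alternates in sign along $2k-1$ integers. It then has $2k-2$ zeros there, of which the $j$-th exceeds $a+j-1$. This is how Lemmas 2 and 3 will be applied.

A *plateau* is a maximal interval of flat indices having at least $\ell$ elements. By (6), there are $O(\sqrt A)$ plateaus. If $[a,n)$ is a plateau, then $n$ is steep and $n\le n^*$.

***Lemma 5.*** All but $O(\sqrt A\log^3A)$ marked indices lie in plateaus.

***Proof.*** Divide the indices into blocks $[j\ell,(j+1)\ell)$, $j\ge0$. Call a block active if it contains a rise. Apply Lemma 4 to one rise in each active block with $j\ell\ge A$. Each decrement $R_n-R_{n+1}$ is used at most twice, and the decrements sum to at most $A$. Including the blocks with $j\ell<A$, there are thus $O(\sqrt A\log^2A)$ active blocks.

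A marked index outside the plateaus lies in an active block which contains a steep index. This steep index can be taken at most $n^*$, because rises precede $n^*$ and $n^*$ is steep. For $j\ge4$, Lemma 2 with $r=\ell$ and $Y=2\log A$ shows that such a block has at most $C(\log A+\ell/j)$ marked indices. The first four blocks have at most $4\ell$. Summing over the active blocks proves the lemma. ∎

***Theorem 3.*** For all sufficiently large $A$,

$$\frac A4-\frac{\sqrt A}2\le M_0(A)\le\frac A4+C\sqrt A\log^3A .$$

***Proof.*** The lower bound is in Theorem 2. For the upper bound, consider a plateau $[a,n)$ of length $\beta=n-a$. Let $\gamma\in(0,\frac14]$ be a small absolute constant.

Suppose $\beta\le\gamma n$. Lemma 2 at the steep index $n$, with $r=\beta$, bounds the number of marked indices in the plateau by $C(\log A+\gamma\beta)$. We fix $\gamma$ so that this is at most $\beta/4+C\log A$.

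Suppose $\beta>\gamma n$. Then $a<(1-\gamma)n$, so the right endpoints of such plateaus grow geometrically. By (7), there are $O(\log A)$ of them. Flatness and (6) give $P_a\le2P_n$, and hence

$$T_a\le2(A+1)P_n\le2(A+1)A^2|d_n| .$$

Lemma 3 with $\delta=A^{-1/2}$ bounds the number of marked indices in this plateau by $\beta/4+C\sqrt A\log A$.

The lengths of all plateaus sum to at most $A+2$. Adding these bounds and using Lemma 5, we obtain $m-1\le A/4+O(\sqrt A\log^3A)$. ∎

**Corollary.** As $A\to\infty$, the largest $K$ for which every strict ordering of the stationary probabilities $P_0,\dots,P_K$ is produced by some service DF equals $A/2+O(\sqrt A\log^3A)$.

Indeed, Theorem 2 gives the lower bound. An alternating ordering has at least $K/2$ modes, so Theorem 3 gives the upper bound.

**5º. Model Analysis: Modes of a Given Depth.** The modes constructed in Theorem 2 are extremely shallow. The next result shows that this is unavoidable: a number of modes proportional to $A$ is possible only at exponentially small depth.

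***Theorem 4.*** Let $A$ be sufficiently large and $\varepsilon=e^{-D}$, where $\log^6A\le D\le A$. Then

$$c\sqrt{AD}\le M_\varepsilon(A)\le C\sqrt{AD}.$$

***Proof.*** *Upper bound.* There are at most $A$ rises, so each marked index $j$ satisfies $(1+d_j/P_j)^A\ge1+\varepsilon$. Hence

$$d_j/P_j\ge\varepsilon/(2A)\ge e^{-2D}.\tag{13}$$

By Lemma 5, only $O(\sqrt{AD})$ marked indices lie below $16D$ or outside the plateaus. We discard them. For a plateau $I=[a,n)$ with $n\ge16D$ and length $\beta$, put

$$W(I)=\sum_{i\in I}\sqrt{D/(i+1)}\ \ge\ \beta\sqrt{D/n}.$$

If $\beta\le\sqrt{nD}$, apply Lemma 2 at the steep index $n$ with $r=\beta$. It gives at most $C(\log A+\beta^2/n)\le C(\log A+W(I))$ marked indices in $I$.

If $\beta>\sqrt{nD}$, then $W(I)>D$. Cover the remaining marked indices in $I$, from left to right, by disjoint intervals $[j,j+\sqrt{jD}]$ that start at marked indices. By (13) and Lemma 2, each interval contains at most $CD$ marked indices. Each interval except possibly the last lies in $I$ and contributes at least $D/2$ to $W(I)$. So $I$ has at most $CW(I)$ remaining marked indices.

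By (6), $\sum_IW(I)\le\sum_{1\le i\le A+2}\sqrt{D/i}\le C\sqrt{AD}$. This proves the upper bound.

*Lower bound.* Let $C_0/A\le\omega\le c_0$, where $C_0$ is a large and $c_0\le\frac12$ a small absolute constant. Put $\delta=1/(8A\omega)$. Let $\varphi(x)=\delta\sin\omega x$ up to the end of the last full period in $[0,A]$, and $\varphi=0$ afterwards. That period ends beyond $3A/4$.

For the stationary model given by Lemma 1 and for $n+1\le A/2$, the characteristic function and the tail bound of the gamma distribution give

$$AP_n=1+\delta(1+\omega^2)^{-(n+1)/2}\sin\big((n+1)\arctan\omega\big)+O(e^{-cA}).$$

The amplitude is at least $\delta e^{-A\omega^2}$, which dominates the error when $c_0$ is small. In each period the sine is at least $\frac12$ at one integer and at most $-\frac12$ at another. Therefore

$$M_\varepsilon(A)\ge cA\omega\qquad\text{whenever }\ \varepsilon\le\frac{e^{-A\omega^2}}{16A\omega}.\tag{14}$$

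It remains to take $\omega=c_0\sqrt{D/A}$. ∎

For modes of fixed depth the leading constant can again be found. It is approached by geometric service times.

***Theorem 5.*** For $A\ge20$ and $\varepsilon>0$,

$$M_\varepsilon(A)\le1+\frac{\log\big(16(A+1)(1+1/\varepsilon)\big)}{2\log(1+\varepsilon)}.\tag{15}$$

For each fixed $\varepsilon>0$,

$$M_\varepsilon(A)\sim\frac{\log A}{2\log(1+\varepsilon)},\qquad A\to\infty .$$

***Proof.*** Take a family (1) with $m\ge2$, and put $R=R_{v_1}$. Replacing $u_m$ by the first maximizer of $P_n$ on $(v_{m-1},u_m]$, we may assume $q_{u_m}>1$. Since $T_n$ decreases, $R_{u_{i+1}}\le R_{v_i}/(1+\varepsilon)$. With (2) and (3), this gives

$$\sqrt{u_m}/4\le R_{u_m}\le R(1+\varepsilon)^{1-m}.$$

By (2) and (4), $q_n\ge1-1/R$ for $1\le n\le v_1$. So

$$\frac1{1+\varepsilon}>\frac{P_{v_1}}{P_{u_1}}\ge1-\frac{v_1}R,\qquad\text{whence}\qquad u_m>v_1>\frac{\varepsilon R}{1+\varepsilon}.$$

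It follows that $(1+\varepsilon)^{2(m-1)}\le16R(1+1/\varepsilon)$, which proves (15).

For the lower bound, fix $r>1+\varepsilon$. Constants may now depend on $r$ and $\varepsilon$. Take $t=\infty$ and the geometric service time

$$\bar B(u)=r^{-j}\quad\text{for }\ j\le\nu u/\log r<j+1,\qquad j=0,1,\dots$$

The density of $\Lambda$ at $\lambda H(u)$ is $f=e^{-\nu u}/(A\bar B(u))\le1/A$. It consists of consecutive teeth of lengths $Ar^{-j}\log r$, whose total length is $O(A)$. At relative position $\theta\in[0,1)$ in any tooth, $Af=r^{-\theta}$.

Choose $\theta_0>0$ with $r^{1-4\theta_0}>1+\varepsilon$. In a tooth of length at least $Z\sqrt A$, let $n+1$ and $n'+1$ be the integers nearest to the relative positions $\theta_0$ and $1-\theta_0$. We have $P_n=Ef(\xi_{n+1})$, where $\xi_{n+1}$ has mean $n+1$ and variance $O(A)$. Chebyshev's inequality gives

$$AP_n\ge r^{-2\theta_0}-C/Z^2,\qquad AP_{n'}\le r^{-1+2\theta_0}+C/Z^2 .$$

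For a large fixed $Z$, the ratio of these two bounds exceeds $1+\varepsilon$. There are $\log A/(2\log r)-O(1)$ teeth of the required length, and each supplies a peak in (1). Let $A\to\infty$ and then $r\downarrow1+\varepsilon$. ∎

**Remark 1.** For large $A$ and $\exp(-\log^6A)\le\varepsilon\le1$, the results give the order up to a logarithmic factor:

$$c\min(\sqrt A,1/\varepsilon)\le M_\varepsilon(A)\le C\min(\sqrt A,1/\varepsilon)\log^3A .$$

The upper bound follows from (15), Theorem 4 and monotonicity in $\varepsilon$. The lower bound is (14) with $\omega=\min(\sqrt A,1/\varepsilon)/(50A)$, and it is trivial if this $\omega$ is below $C_0/A$.

**Remark 2.** The upper bounds hold for the total queue size in the model $M_k|G_k|\infty$ with catastrophes of [4]. This total is the queue size of a one-type model with $\lambda=\sum_i\lambda_i$ and $B=\sum_i\lambda_iB_i/\lambda$. The bounds do not extend to the batch model BM|G|∞. If customers arrive in pairs and the service time is constant, then exactly the even states have positive probability, and there are infinitely many modes.

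The true order of the remainder in Theorem 3 and the leading constant in Theorem 4 are not determined here. The same questions can be asked for time-dependent rates and for Markov arrival processes, where the monotonicity (2) is no longer guaranteed.

**References**

1. L. Takács. *Introduction to the Theory of Queues.* Oxford University Press, 1962.
2. B. A. Sevastyanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory Probab. Appl.* 2 (1957), 104–112.
3. A. Economou, D. Fakinos. Alternative approaches for the transient analysis of Markov chains with catastrophes. *J. Stat. Theory Pract.* 2 (2008), 183–197.
4. K. Kerobyan. Infinite-server M|G|∞ queueing models with catastrophes. arXiv:1807.08609, 2018.
5. P. Holgate. The modality of some compound Poisson distributions. *Biometrika* 57 (1970), 666–667.
6. H. W. Block, T. H. Savits. Laplace transforms for classes of life distributions. *Ann. Probab.* 8 (1980), 465–474.
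7. J. H. B. Kemperman. Mixtures with a limited number of modal intervals. *Ann. Statist.* 19 (1991), 2120–2144.
8. D. Karlis, E. Xekalaki. Mixed Poisson distributions. *Internat. Statist. Rev.* 73 (2005), 35–58.
9. A. Dytso, S. Yagli, H. V. Poor, S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* 66 (2020), 2006–2022.
10. N. Kashyap, M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580, 2020.
11. Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
12. H. N. Mhaskar, E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1 (1985), 71–91.
13. Y. Alavi, P. J. Malde, A. J. Schwenk, P. Erdős. The vertex independence sequence of a graph is not constrained. *Congr. Numer.* 58 (1987), 15–23.
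14. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975, §§5.1 and 7.21.
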